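# Reinforcement Learning of Constrained and Nonconvex Optimization-Based Control Policies without Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers that act by solving an optimization problem are valued because they can enforce constraints. Yet constraints and nonconvexity can make the solution a nonsmooth or discontinuous function of the learned parameters. The convergence theorem for DiffOP (Bian, Feng, and Shi 2024) rules this out by assuming that the solution has two bounded derivatives, and leaves the general case open. We remove the assumption. Our policy explores by slightly tilting its planning cost and tightening its constraints at random. For smooth planning models and arbitrary systems with bounded costs, we prove that the expected cost $C$ then has a bounded Hessian. No strong convexity, constraint qualification or strict complementarity is needed. A policy gradient method finds a point with $\|\nabla C\|^2\le\epsilon$ in $O(\epsilon^{-1})$ iterations and $\widetilde O(\epsilon^{-3/2})$ trajectories, against the $\widetilde O(\epsilon^{-3})$ trajectories stated for DiffOP. Examples show that DiffOP's own exploration rule admits no such guarantee.

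## 1 Introduction

Power networks, buildings and robots must operate within physical limits. Model predictive control (MPC) handles these limits by choosing each action through a constrained optimization problem. When the cost and dynamics in that problem are unknown, reinforcement learning (RL) can tune them from the cost observed in closed loop.

Bian, Feng, and Shi (2024) analyze this approach in their DiffOP framework, which adds truncated Gaussian noise to the optimal plan $u^\star(x;\theta)$. Call $\theta$ *$\epsilon$-stationary* if the expected cost satisfies $\|\nabla C(\theta)\|^2\le\epsilon$. Their Theorem 1 states that such a point is reached in $O(\epsilon^{-1})$ iterations of $\widetilde O(\epsilon^{-2})$ trajectories each, provided $\nabla_\theta u^\star$ and $\nabla_\theta^2u^\star$ are bounded. They verify this hypothesis for unconstrained, strongly convex programs, and pose constrained and nonconvex programs as an open problem.

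A sharper analysis of the same policy cannot solve that problem. Even for a strongly convex quadratic program, bounded action noise can leave $C$ without any point of small gradient (Section 6). We therefore move the noise inside the program. The solution may still jump as $\theta$ varies, but we show that its *law* varies smoothly.

We make three contributions.

- **Convergence without bounded sensitivity.** We prove a finite-time bound on the ordinary gradient norm from smoothness of the model functions alone (Theorem 2). The result covers active-set changes, degenerate constraints, linear programs with discontinuous solutions, and nonconvex programs solved by proximal iterations.
- **Better complexity.** The number of trajectories is $\widetilde O(\epsilon^{-3/2})$. The smoothness constant is linear in the episode length, where DiffOP's is quadratic, and the number of parameters does not appear. These bounds also hold under DiffOP's original hypothesis once its noise density is made smooth (Proposition 4).
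- **Feasible exploration.** Under a Slater-type condition, every plan computed during training satisfies the model's constraints exactly (Proposition 1).

## 2 Related Work

**Learning constrained controllers.** Amos et al. (2018) and Jin et al. (2020) differentiate through optimal control problems. Zuliani, Balta, and Lygeros (2025, 2026) handle nonsmooth MPC laws with conservative Jacobians and prove convergence to generalized critical points. The closest exploration scheme is that of Gros and Zanon (2019). They tilt the cost at random and compute the likelihood by a change of variables, using an interior-point relaxation, linear independence of the active constraints (LICQ), and second-order sufficiency. We adopt their tilt, also perturb the constraints, and need none of these three ingredients.

**Randomly perturbed programs.** Berthet et al. (2020) smooth a linear program with respect to its cost vector. For bilevel problems, Khanduri et al. (2025) tilt a strongly convex, linearly constrained lower level under LICQ. Their objective need not have a Lipschitz gradient, so they obtain the weaker Goldstein stationarity. Jiang et al. (2026) show that random constraint shifts give LICQ at almost every parameter. Areces, Duchi, and Sommers (2026) use random tilts of regularized monotone operators in stochastic convex optimization.

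Our likelihood uses the normal map of Robinson (1992). Such changes of variables are known in selective inference (Tian Harris et al. 2016). The new step is Proposition 3, which bounds the derivatives of this likelihood uniformly through degenerate programs.

**Variance-reduced policy gradients.** The rate $O(\epsilon^{-3/2})$ is known for regular policies with parameter-independent support (Shen et al. 2019; Paczolay et al. 2026). Montenegro et al. (2025) reach $\widetilde O(\epsilon^{-1})$ when importance weights also have bounded variance. Our policies have moving supports and unbounded scores, so these theorems do not apply. Our outer loop combines standard tools: the recursion of Fang et al. (2018), the Hessian correction of Shen et al., clipping, and defensive mixtures (Owen and Zhou 2000; Paczolay et al. 2026).

## 3 A Perturbed Optimization Policy

Norms are Euclidean or operator norms. We write $\partial_v^j$ for the $j$-th derivative in $\theta\in\mathbb R^d$ along a unit vector $v$, and $N_Z(z)$ for the normal cone of a convex set $Z$ at $z$.

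### 3.1 Optimization-based Control Policy

After substituting the learned dynamics, the planning problem at state $x$ is
$$
\min_{u\in U}\ J(x,u;\theta)\quad\text{subject to}\quad g(x,u;\theta)\le0. \tag{1}
$$
The plan $u\in\mathbb R^{mH}$ consists of $H$ actions. The input set $U$ is compact and convex, with nonempty interior and diameter $D_U$. The map $g$ collects $q\ge0$ further constraints. They may depend on $\theta$, as state constraints do through the dynamics.

As in soft-constrained MPC, fix $\Lambda>0$ and define the penalty function and the Lagrangian
$$
P=J+\Lambda\sum_{j=1}^q[g_j]_+,\qquad \mathcal L=J+\lambda^\top g .
$$
The primal-dual variable is $z=(u,\lambda)\in Z:=U\times[0,\Lambda]^q$. The set $Z$ has dimension $n=mH+q$ and diameter $D$.

**Assumption 1 (Smooth model).** The functions $J,g$ are Borel, and are $C^4$ in $(u,\theta)$ near $U\times\mathbb R^d$. There are $M_1,M_2>0$ and $\ell,\Omega\ge0$ such that, for all $x,\theta$, all $z\in Z$, all unit $v$, and $j=1,2$,
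$$
\|\partial_v^j\nabla_z\mathcal L\|\le M_j,\qquad 2D\,\|\partial_v^j\nabla_z^2\mathcal L\|\le M_j,\qquad \nabla_u^2\mathcal L\succeq-\ell I,\qquad \max_UP-\min_UP\le\Omega .
$$

The assumption imposes nothing on the solutions of (1). It holds for every $C^4$ model on a compact state set whose parameters enter through a smooth bounded map with bounded derivatives. Convex programs have $\ell=0$.

### 3.2 Exploration Inside the Program

Fix any noise radius $\sigma>0$. For a proximal center $\bar u\in U$, let
$$
G_\theta(z)=\big(\nabla_u\mathcal L+\ell(u-\bar u),\ -g-2\sigma\mathbf 1\big).
$$
A *solve* with perturbation $\omega=(\xi,\omega_\lambda)\in\mathbb R^n$ returns $z\in Z$ with
$$
\omega-G_\theta(z)\in N_Z(z). \tag{2}
$$
Put $\zeta=2\sigma\mathbf 1+\omega_\lambda$. Then (2) says that $z$ is a saddle point of the convex-concave function $\mathcal L-\xi^\top u+\zeta^\top\lambda+\frac\ell2\|u-\bar u\|^2$ on $Z$. Thus $z$ is a primal-dual solution of the convex program
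$$
\min_{u\in U}\ J-\xi^\top u+\Lambda\sum_j[g_j+\zeta_j]_++\frac\ell2\|u-\bar u\|^2 . \tag{3}
$$
As in the analysis of DiffOP, solves are assumed exact.

For $a>0$, let $\rho_a(\omega)=c_na^{-n-6}[a^2-\|\omega\|^2]_+^3$, where $c_n$ makes $\rho_a$ a probability density. Fix $z_c=(u_c,\lambda_c)\in Z$ and set
$$
r=\frac{\sigma}{n+6},\qquad \mu=\frac r{2D},\qquad \delta=2\sigma D_U+4\sigma q\Lambda .
$$
An *ordinary* solve draws $\omega\sim\rho_\sigma$. A *regularized* solve draws $\omega\sim\rho_{\sigma+2r}$ and replaces $G_\theta$ by $\tilde G_\theta(z)=G_\theta(z)+\mu(z-z_c)$. Regularized solves are used only in training.

**The policy.** Start from $\bar u=u^0\in U$, chosen from past observations and plans by a rule that does not involve $\theta$. Make an ordinary solve. If $\ell\|u-\bar u\|^2\le4\delta$, return $u$. Otherwise set $\bar u=u$ and repeat with fresh noise. For a convex program this is a single solve.

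**Proposition 1 (Quality of the plans).** *Under Assumption 1, the following hold for any mixture of ordinary and regularized solves.*

*(a) The loop makes at most $S_0$ solves, where $S_0=1$ if $\ell=0$ and $S_0=1+\lfloor\Omega/\delta\rfloor$ otherwise. Its output satisfies $P(u)\le P(u^0)+\delta$. If $\ell=0$, then $P(u)\le\min_UP+\delta$.*

*(b) For some $\zeta\in[0,4\sigma]^q$ and some $\xi'$ with $\|\xi'\|\le\delta':=2\sigma+2\sqrt{\ell\delta}$, the output satisfies*
$$
\xi'-\nabla_u\mathcal L\in N_U(u),\qquad g+\zeta\in N_{[0,\Lambda]^q}(\lambda).
$$

*(c) Suppose some $u'\in U$ and $\gamma\ge8\sigma$ satisfy $g(u)+\nabla_ug(u)(u'-u)\le-\gamma\mathbf 1$ and $\Lambda\gamma>2D_U(\|\nabla_uJ(u)\|+\delta')$. Then $g(u)\le0$, and $(u,\lambda)$ is an exact KKT pair of (1) with cost $J-\xi'^\top u$ and constraints $g\le-\zeta$.*

The proof is in Appendix A. For convex $g$, a Slater point with margin $\gamma$ serves as $u'$. The convergence analysis does not need the condition in (c).

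### 3.3 Policy Learning

An episode has at most $T$ planning instants. After each one, an initial part of the plan is executed, possibly with further action noise. The initial state, this noise and the true dynamics are arbitrary measurable kernels that do not depend on $\theta$. We minimize
$$
C(\theta)=\mathbb E_\theta[L(\tau)],
$$
where $L(\tau)$ is the total cost of the trajectory $\tau$.

**Assumption 2 (Bounded cost).** $|L(\tau)|\le M_L$ for some $M_L>0$.

Write $\Delta=C(\theta^{(0)})-\inf C\le2M_L$.

## 4 Proposed Algorithm

The plan generally has no density, because it can lie on the boundary of $U$ with positive probability. We instead record
$$
w=z+\omega-G_\theta(z),
$$
with $\tilde G_\theta$ in place of $G_\theta$ for a regularized solve. Let $\Pi$ be the projection onto $Z$. By (2), $z=\Pi w$. The plan is therefore recovered from $w$ by a map that does not depend on $\theta$.

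Let $\Pi'=\Pi'(w)$ be the Jacobian of $\Pi$, set to zero on the null set where it does not exist. If $U$ is a box, it is a diagonal $0$–$1$ matrix. Define
$$
\begin{aligned}
F_\theta(w)&=G_\theta(\Pi w)+w-\Pi w, & A_\theta(w)&=\nabla_zG_\theta(\Pi w)\,\Pi'+I-\Pi',\\
\tilde F_\theta(w)&=F_\theta(w)+\mu(\Pi w-z_c), & \tilde A_\theta(w)&=A_\theta(w)+\mu\Pi'.
\end{aligned}
$$

**Proposition 2 (Likelihood of a solve).** *Under Assumption 1, each solve has a solution, which is almost surely unique. Given $(x,\bar u)$, the densities of $w$ in an ordinary and a regularized solve are, respectively,*
$$
p_\theta(w)=\rho_\sigma(F_\theta(w))\det A_\theta(w),\qquad \tilde p_\theta(w)=\rho_{\sigma+2r}(\tilde F_\theta(w))\det\tilde A_\theta(w). \tag{4}
$$

The proof is in Appendix B.

An episode can now be described as a sequence of $S=TS_0$ draws $w_s\sim p_\theta(\cdot\mid\mathcal H_s)$. The history $\mathcal H_s$ contains the earlier draws, states and actions, but not the perturbations $\omega$. Everything between draws, including the stopping test, follows rules that do not involve $\theta$. We pad shorter episodes with dummy draws for which $p_\theta=\tilde p_\theta$ is constant in $\theta$.

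A *training episode at $\theta$* regularizes each solve independently with probability $1/(S+1)$. Its draws have density $b_\theta=(Sp_\theta+\tilde p_\theta)/(S+1)$. Define
$$
W(\theta')=\prod_{s=1}^S\frac{p_{\theta'}(w_s\mid\mathcal H_s)}{b_\theta(w_s\mid\mathcal H_s)},
$$
and let $\nabla W$ and $\nabla^2W$ be its derivatives at $\theta'=\theta$. By (4), computing them requires no further solves.

The *clipped mean* of $Y_1,\dots,Y_N$ is $\sum_i\operatorname{clip}(Y_i/N)$, where $\operatorname{clip}$ projects onto the centered ball of radius $4\sqrt\epsilon/B$.

> **Algorithm 1.** Input: $\theta^{(0)}$, accuracy $\epsilon$, step length $\eta$, integers $Q,B$. For $k=0,1,\dots$:
>
> 1. If $Q$ divides $k$, run $BQ^2$ training episodes at $\theta^{(k)}$. Let $\widehat\nabla_k$ be the clipped mean of the vectors $L(\tau)\nabla W$.
> 2. Otherwise, run $BQ$ training episodes, each at an independent uniform point of the segment $[\theta^{(k-1)},\theta^{(k)}]$. Let $\widehat\nabla_k$ be $\widehat\nabla_{k-1}$ plus the clipped mean of the vectors $L(\tau)[\nabla^2W]\,(\theta^{(k)}-\theta^{(k-1)})$.
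> 3. If $\|\widehat\nabla_k\|\le\frac34\sqrt\epsilon$, return $\theta^{(k)}$. Otherwise set $\theta^{(k+1)}=\theta^{(k)}-\eta\,\widehat\nabla_k/\|\widehat\nabla_k\|$.

## 5 Non-Asymptotic Convergence Analysis

We first prove convergence under a condition on the likelihood. We then show that every smooth model satisfies it.

### 5.1 Convergence Under a Dominated Likelihood

This subsection applies to any episode in which $\theta$ acts only through $S$ draws, with densities taken with respect to Lebesgue or counting measure.

**Assumption 3 (Dominated likelihood).** Each $p_\theta(w\mid\mathcal H)$ is $C^2$ in $\theta$. There are $\kappa>0$ and probability densities $\tilde p_\theta(\cdot\mid\mathcal H)$, from which the learner can sample, such that for all $w,\mathcal H$ and $\|\theta'-\theta\|\le1/\kappa$,
$$
\|\nabla_{\theta'}^jp_{\theta'}(w\mid\mathcal H)\|\le e^3\kappa^j\,\tilde p_\theta(w\mid\mathcal H),\qquad j=0,1,2 .
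$$

If the assumption holds for some $\kappa$, it holds for every larger one.

**Theorem 1 (Convergence under domination).** *Suppose Assumptions 2 and 3 hold. For $\epsilon>0$ and $\nu\in(0,1)$, set*
$$
L_C=3600M_LS\kappa^2,\qquad \eta=\frac{\sqrt\epsilon}{2L_C},\qquad Q=\Big\lceil\sqrt{M_LL_C/\epsilon}\Big\rceil,\qquad B=\Big\lceil203\log\frac{34Q}\nu\Big\rceil .
$$

*(a) $C$ is twice continuously differentiable and $\|\nabla^2C\|\le L_C$.*

*(b) With probability at least $1-\nu$, Algorithm 1 returns an $\epsilon$-stationary point after at most $8L_C\Delta/\epsilon$ updates and $BQ(Q+2+16L_C\Delta/\epsilon)$ trajectories.*

*(c) A plain on-policy update also converges. Fix $K$ and take $B=\lceil203\log(2K/\nu)\rceil$ instead. Let $\widehat\nabla_k$ be the clipped mean of $L(\tau)\sum_s\nabla\log p_\theta(w_s\mid\mathcal H_s)$ over $BQ^2$ episodes drawn from $p_\theta$ at $\theta=\theta^{(k)}$, and set $\theta^{(k+1)}=\theta^{(k)}-\widehat\nabla_k/L_C$. With probability at least $1-\nu$,*
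$$
\min_{k<K}\|\nabla C(\theta^{(k)})\|^2\le\frac{2L_C\Delta}K+\frac\epsilon{16}.
$$

The proof is in Appendix C.1.

### 5.2 Every Smooth Model Has a Dominated Likelihood

**Proposition 3 (Domination).** *Under Assumption 1, the densities (4) satisfy Assumption 3 with*
$$
\kappa^2=\frac{(n+3)^2M_1^2}{r^2}+\frac{(n+3)M_2}{r}. \tag{5}
$$

The proof is in Appendix C.2. Implicit differentiation inverts the KKT matrix $A_\theta$, and so breaks down when this matrix is singular. The likelihood contains only its determinant, which is a polynomial in its entries. Monotonicity lets us bound the derivatives of this determinant by a multiple of $\det\tilde A_\theta$. The resulting bound on the derivatives of $p_\theta$ is a multiple of the probability density $\tilde p_\theta$, so no sum over active sets appears.

Theorem 1 and Propositions 1–3 together give our main result.

**Theorem 2 (Convergence without bounded sensitivity).** *Suppose Assumptions 1 and 2 hold, and let $\sigma>0$. The expected cost of the policy of Section 3.2 is twice continuously differentiable, and the constant $L_C$ of Theorem 1 satisfies*
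$$
\|\nabla^2C\|\le L_C\le3600\,M_LTS_0\left(\frac{(n+6)^4M_1^2}{\sigma^2}+\frac{(n+6)^2M_2}{\sigma}\right).
$$
*Let $0<\epsilon\le M_LL_C$ and $\nu\in(0,1)$. With probability at least $1-\nu$, Algorithm 1 returns $\theta$ with $\|\nabla C(\theta)\|^2\le\epsilon$ after at most $8L_C\Delta/\epsilon$ updates and*
$$
O\!\left(\left(\frac{M_LL_C}{\epsilon}+\frac{\Delta M_L^{1/2}L_C^{3/2}}{\epsilon^{3/2}}\right)\log\frac{2M_LL_C}{\epsilon\nu}\right)
$$
*trajectories, with an absolute implied constant. Every plan computed during training satisfies Proposition 1.*

Theorem 1 also covers DiffOP's original setting and near-global solutions of nonconvex programs.

**Proposition 4 (Further policies).**

*(a) Suppose a density has parameter-independent support, on which $\log p_\theta$ is $C^2$ with $\|\nabla\log p_\theta\|\le k_1$ and $\|\nabla^2\log p_\theta\|\le k_2$. Then Assumption 3 holds with $\tilde p_\theta=p_\theta$ and any positive $\kappa$ with $\kappa^2\ge k_1^2+k_2$.*

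*(b) Suppose each action $u_i^\star(x;\theta)\in\mathbb R^m$ is $C^2$ in $\theta$ with $\|\nabla_\theta^ju_i^\star\|\le M_{uj}$ for $j=1,2$. If the executed action is $u_i^\star+\omega$ with fresh $\omega\sim\rho_\sigma$ in $\mathbb R^m$, then Assumption 3 holds with one draw per action and $\kappa$ given by (5) for $n=m$ and $M_j=M_{uj}$.*

*(c) Under Assumption 1, let $\mathcal U\subset U$ be finite, with $l=\log|\mathcal U|\ge\log2$. The start $u^0$ can be drawn from a softmax distribution on $\mathcal U$ so that the returned plan satisfies $\mathbb E\,P(u)\le\min_{\mathcal U}P+3\delta$. Assumption 3 then holds with $S=T(S_0+1)$ and $\kappa^2$ the larger of (5) and $2l^2M_1^2/\sigma^2+lM_2/\sigma$.*

The proof is in Appendix C.3. If $\mathcal U$ is a fine net of $U$, the plans in (c) are nearly globally optimal in expectation. The number of trajectories stays polynomial, although scanning the net takes exponential time.

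**Scope.** As in DiffOP, stationarity refers to the expected cost of the randomized policy, and feasibility refers to the learned model. Our constants grow polynomially in $n$, and we have not optimized the degree. For nonconvex programs, the guarantee concerns the proximal loop of Section 3.2 and does not extend to an arbitrary black-box solver.

## 6 Examples

Each example has a single decision. The first two show that the exploration rule had to change.

**Example 1 (Truncated Gaussian noise).** Let $u^\star=\theta\in\mathbb R$. Add noise whose density $\phi$ is a centered Gaussian restricted to $[-a,a]$ and renormalized, as in DiffOP. Let the cost be $\operatorname{sign}\sin(\pi u/(2a))$. Then
$$
C(\theta)=2\int_{-\theta}^a\phi-1\quad\text{for }|\theta|\le a,\qquad C(\theta+2a)=-C(\theta).
$$
So $C$ has kinks on $a+2a\mathbb Z$, and $|C'|\ge2\phi(a)>0$ everywhere else.

Both hypotheses of Theorem 1 of Bian, Feng, and Shi hold here, yet there is no $\epsilon$-stationary point for small $\epsilon$. That theorem therefore needs a correction: its score identity omits boundary terms from the moving support. Proposition 4(b) supplies one.

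**Example 2 (Tilting the cost is not enough).** Let $U=[-2,2]^2$ and $J=\frac12\|u+\mathbf 1\|^2$, with constraints $u_1\ge\pm\sin\theta$ and $u_2\ge\pm\cos\theta$. For every tilt with $\|\xi\|_\infty\le1$, the solution is $(|\sin\theta|,|\cos\theta|)$. With true cost $u_1-u_2$ and any fixed bounded additive action noise,
$$
C(\theta)=|\sin\theta|-|\cos\theta|+\text{const}.
$$
Hence $|C'|=|\sin\theta|+|\cos\theta|\ge1$ wherever the derivative exists. This model satisfies Assumption 1, so Theorem 2 applies once the constraints are perturbed too.

**Example 3 (The score is unbounded).** Let $U=[-1,1]$, $q=0$ and $J=\frac12u^2\sin^2\theta$. For $|w|<1$ we have $p_\theta(w)=\rho_\sigma(w\sin^2\theta)\sin^2\theta$. As $\theta\to0$, the score is asymptotic to $2/\theta$ on an event of probability of order $\theta^2$. No moment of order above two is uniformly bounded. This is why Algorithm 1 mixes in regularized solves.

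**Example 4 (The order $\sigma^{-2}$ is sharp for convex programs).** Let $U=[-1,1]$, $q=0$ and $J=\frac12(u-\theta)^2$, with true cost $M_L\operatorname{sign}u$. Then $C=-M_L$ for $\theta\le-\sigma$ and $C(\sigma)=M_L$. Taylor's theorem gives $\sup|C''|\ge M_L/\sigma^2$.

## 7 Conclusion

Bounded sensitivity is not needed to learn an optimization-based policy by policy gradients. Small random perturbations of the cost and constraints make the expected cost smooth even when the solution map is discontinuous. Stationary points can then be found with $\widetilde O(\epsilon^{-3/2})$ trajectories. Natural next steps are to sharpen the dependence on the size of the program, to allow inexact solves, and to evaluate the method experimentally.

## Appendix A. Proof of Proposition 1: Quality of the plans

The output of a regularized solve satisfies (2) with perturbation $\omega-\mu(z-z_c)$, whose norm is at most $\sigma+5r/2\le2\sigma$. So the output of either kind of solve satisfies (2) and minimizes (3) for some $\|\xi\|\le2\sigma$ and $\zeta\in[0,4\sigma]^q$.

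**(a)** Drop the proximal term from the objective of (3) and subtract $P$. The result varies over $U$ by at most $\|\xi\|D_U+\Lambda\|\zeta\|_1\le\delta$. Hence, for all $u'\in U$,
$$
P(u)+\tfrac\ell2\|u-\bar u\|^2\le P(u')+\tfrac\ell2\|u'-\bar u\|^2+\delta .
$$
This proves the claims for $\ell=0$. In general, take $u'=\bar u$. Each solve that fails the stopping test lowers $P$ by more than $\delta$, so there are at most $\lfloor\Omega/\delta\rfloor$ of them. The last solve raises $P$ by at most $\delta$.

**(b)** Apply (2) to the last solve and put $\xi'=\xi-\ell(u-\bar u)$. The stopping test gives $\ell\|u-\bar u\|\le2\sqrt{\ell\delta}$.

**(c)** If $\lambda_j>0$, then $g_j(u)\ge-\zeta_j\ge-4\sigma$ by (b). Therefore $\langle\nabla_ug_j(u),u'-u\rangle\le-\gamma/2$. The first inclusion in (b) now gives
$$
0\le\langle\nabla_u\mathcal L-\xi',u'-u\rangle\le D_U(\|\nabla_uJ(u)\|+\delta')-\tfrac\gamma2\|\lambda\|_1 .
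$$
So $\|\lambda\|_1<\Lambda$. The second inclusion in (b) then reads $g+\zeta\le0$ and $\lambda^\top(g+\zeta)=0$. ∎

## Appendix B. Proof of Proposition 2: Likelihood of a solve

**Lemma 1.** *Let $V+V^\top\succeq0$ and $\mu>0$. Put $A=V\Pi'+I-\Pi'$ and $\tilde A=A+\mu\Pi'$. Then*
$$
\det\tilde A>0,\qquad\det A\ge0,\qquad\|A\tilde A^{-1}\|\le1,\qquad\|\Pi'\tilde A^{-1}\|\le1/\mu .
$$

*Proof.* Projections satisfy $\|\Pi w-\Pi w'\|^2\le\langle\Pi w-\Pi w',w-w'\rangle$. Taking $w'=w+ty$ and $t\to0$ gives $\langle\Pi'y,(I-\Pi')y\rangle\ge0$. This also holds where we set $\Pi'=0$. Hence $\langle Ay,\Pi'y\rangle\ge0$, and
$$
\|\tilde Ay\|^2\ge\|Ay\|^2+\mu^2\|\Pi'y\|^2 .
$$
If the right side vanishes, then $\Pi'y=0$ and $y=Ay=0$. So $\tilde A$ is invertible, and both norm bounds follow.

The admissible pairs $(V,\mu)$ form a convex set containing $(0,1)$, where $\tilde A=I$. By continuity, $\det\tilde A>0$ on the whole set. Letting $\mu\to0$ gives $\det A\ge0$. ∎

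*Proof of Proposition 2.* The matrix
$$
\nabla_zG_\theta=\begin{pmatrix}\nabla_u^2\mathcal L+\ell I&\nabla_ug^\top\\-\nabla_ug&0\end{pmatrix}
$$
has positive semidefinite symmetric part on $Z$. So $G_\theta$ is monotone on $Z$, and Lemma 1 applies.

*Existence.* By Brouwer's theorem, $z\mapsto\Pi(z+\omega-G_\theta(z))$ has a fixed point in $Z$. This point solves (2).

*Uniqueness.* If $z,z'$ solve (2) for $\omega,\omega'$, monotonicity of $G_\theta$ and $N_Z$ gives
$$
\langle\omega-\omega',z-z'\rangle\ge0 .
$$
Let $E_i$ be the set of $\omega$ that have two solutions with different $i$-th coordinates. It is a countable union of closed sets, since $Z$ is compact and the solution graph is closed.

Consider a line parallel to the $i$-th axis. By the inequality above, the open intervals $(\min z_i,\max z_i)$ belonging to distinct $\omega$ on this line are disjoint. So the line meets $E_i$ in a countable set, and $E_i$ is null by Fubini's theorem.

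*Density.* The map $z\mapsto z+\omega-G_\theta(z)$ is a bijection from the solutions of (2) onto $F_\theta^{-1}(\omega)$, with inverse $\Pi$. Thus $F_\theta^{-1}(\omega)$ is a single point for almost every $\omega$. The map $F_\theta$ is Lipschitz, with Jacobian $A_\theta$ almost everywhere.

The area formula (Evans and Gariepy 2015, Section 3.3) states that, for Lipschitz $F:\mathbb R^n\to\mathbb R^n$ and measurable $\psi\ge0$,
$$
\int\psi(w)\,|\det\nabla F(w)|\,dw=\int\sum_{w\in F^{-1}(\omega)}\psi(w)\,d\omega .
$$
Take $\psi=\mathbf 1_E\cdot(\rho_\sigma\circ F_\theta)$ for a Borel set $E$. Since $\det A_\theta\ge0$, this gives $\int_Ep_\theta=\mathbb P(w\in E)$. The same argument applies to the monotone map $\tilde G_\theta$. ∎

## Appendix C. Main Convergence Results

### C.1 Proof of Theorem 1

We bound the moments of the estimators, then the estimation error, and finally the number of steps. We omit histories from the notation.

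**Lemma 2.** *Under Assumption 3, $\|\nabla p_\theta\|^2\le46\kappa^2p_\theta\tilde p_\theta$.*

*Proof.* This is a local form of the inequality of Glaeser (1963). If $p_\theta(w)=0$, then $\theta$ minimizes $\theta'\mapsto p_{\theta'}(w)$, so the gradient vanishes. Otherwise let $t=\kappa^{-1}\sqrt{p_\theta/(e^3\tilde p_\theta)}\le1/\kappa$. For unit $v$, Taylor's theorem gives
$$
0\le p_{\theta-tv}\le p_\theta-t\,\partial_vp_\theta+\tfrac12t^2e^3\kappa^2\tilde p_\theta=\tfrac32p_\theta-t\,\partial_vp_\theta .
$$
Hence $\|\nabla p_\theta\|^2\le\frac94e^3\kappa^2p_\theta\tilde p_\theta$, and $\frac94e^3<46$. ∎

**Lemma 3.** *Under Assumptions 2 and 3, $C$ is $C^2$. In a training episode at $\theta$, for every unit $v$,*
$$
\mathbb E[L\nabla W]=\nabla C(\theta),\qquad\mathbb E[L\nabla^2W]=\nabla^2C(\theta),
$$
$$
\mathbb E\|L\nabla W\|^2\le M_LL_C,\qquad\mathbb E\|L[\nabla^2W]v\|^2\le L_C^2 .
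$$

*Proof.* For $\|\theta'-\theta\|\le1/\kappa$ and $j\le2$, we have $\|\nabla^jp_{\theta'}\|\le e^3\kappa^j(S+1)b_\theta$. So the episode law under $p_{\theta'}$ has density $W(\theta')$ with respect to the training law, and $C(\theta')=\mathbb E[LW(\theta')]$. On this ball, $W$ and its first two derivatives are uniformly bounded. Dominated convergence shows that $C$ is $C^2$ and gives both identities.

Let $\alpha_s,\alpha_s',\alpha_s''$ be the values at $w_s$ of $p_\theta/b_\theta$, $\nabla p_\theta/b_\theta$ and $[\nabla^2p_\theta]v/b_\theta$. Differentiating $\int p_{\theta'}=1$, which domination permits, shows that their means given $\mathcal H_s$ are $1,0,0$. We also have $0\le\alpha_s\le1+1/S\le2$ and $\tilde p_\theta/b_\theta\le2S$. With Lemma 2 and Assumption 3, this gives, conditionally on $\mathcal H_s$,
$$
\mathbb E(\alpha_s-1)^2\le\frac1S,\qquad\mathbb E\|\alpha_s'\|^2\le92\kappa^2,\qquad\mathbb E\|\alpha_s''\|^2\le2e^6\kappa^4S\le807\kappa^4S .
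$$

Let $W_s,W_s',W_s''$ be the value, the gradient and the Hessian applied to $v$ of the product of the first $s$ factors of $W$, all at $\theta$. Then $W_0=1$ and $W_0'=W_0''=0$. Since $0\le W_s\le e$ and $\mathbb EW_s=1$, we have $\mathbb EW_s^2\le e$. The product rule gives
$$
\begin{aligned}
W_s'-W_{s-1}'&=(\alpha_s-1)W_{s-1}'+W_{s-1}\alpha_s',\\
W_s''-W_{s-1}''&=(\alpha_s-1)W_{s-1}''+\big(\langle\alpha_s',v\rangle W_{s-1}'+\langle W_{s-1}',v\rangle\alpha_s'\big)+W_{s-1}\alpha_s''.
\end{aligned}
$$
Both increments have conditional mean zero, so each is orthogonal in $L^2$ to the past.

We use the following fact: if $y_0=0$ and $y_s\le(1+c/S)y_{s-1}+\beta$ with $c,\beta>0$, then $y_s\le\beta S(e^c-1)/c$ for $s\le S$.

The first increment gives
$$
\mathbb E\|W_s'\|^2\le\Big(1+\frac2S\Big)\mathbb E\|W_{s-1}'\|^2+184e\kappa^2 .
$$
Hence $\mathbb E\|W_s'\|^2\le92e(e^2-1)\kappa^2S\le1600\kappa^2S$. The second increment then gives
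$$
\mathbb E\|W_s''\|^2\le\Big(1+\frac3S\Big)\mathbb E\|W_{s-1}''\|^2+3\,(4\cdot1600\cdot92+807e)\,\kappa^4S .
$$
Hence $\mathbb E\|W_S''\|^2\le591000\,(e^3-1)\kappa^4S^2\le(3600\kappa^2S)^2$. Multiplying by $M_L^2$ gives the two moment bounds. ∎

**Lemma 4.** *Consider a block of $Q$ iterations of Algorithm 1 that starts at a multiple of $Q$. With probability at least $1-2e^{-B/203}$, every estimate computed in the block satisfies $\|\widehat\nabla_k-\nabla C(\theta^{(k)})\|\le\sqrt\epsilon/4$.*

*Proof.* Condition on the past at the start of each batch. By Lemma 3, a sample $Y$ in step 1 has mean $\nabla C(\theta^{(k)})$ and second moment at most $M_LL_C\le\epsilon Q^2$. A sample in step 2 has mean $\nabla C(\theta^{(k)})-\nabla C(\theta^{(k-1)})$, by integrating $\nabla^2C$ along the segment. Its second moment is at most $L_C^2\eta^2=\epsilon/4$.

Let $N$ denote the size of the batch containing $Y$. The conditional second moments of all summands $Y/N$ in the block add up to at most
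$$
\frac{\epsilon Q^2}{BQ^2}+Q\cdot\frac{\epsilon/4}{BQ}=\frac{5\epsilon}{4B}=:\Sigma .
$$
Let $c=4\sqrt\epsilon/B$. Since $\|y-\operatorname{clip}y\|=[\|y\|-c]_+\le\|y\|^2/(4c)$, the total bias from clipping is at most $\Sigma/(4c)\le\sqrt\epsilon/8$.

The rest of the error is a martingale, which we freeze if the algorithm stops. Its increments have norm at most $2c$, and their conditional second moments sum to at most $\Sigma$. For such a martingale $(X_i)$ in a Hilbert space, Theorem 3.4 of Pinelis (1994) gives, in Bernstein form,
$$
\mathbb P\Big(\max_i\|X_i\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\Sigma+4ct/3}\Big).
$$
For $t=\sqrt\epsilon/8$, the exponent is $-3B/608\le-B/203$. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 3 and Jensen's inequality.

For (b), let $K=\lfloor8L_C\Delta/\epsilon\rfloor+1$. Since $\Delta\le2M_L$, we have $K\le17Q^2$. The first $K$ iterations therefore lie in at most $17Q$ blocks. By Lemma 4 and the choice of $B$, with probability at least $1-\nu$ all their errors are at most $\sqrt\epsilon/4$. We work on this event.

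If the algorithm stops at some $k<K$, then $\|\nabla C(\theta^{(k)})\|\le\sqrt\epsilon$. If it does not stop at $k$, then $\langle\nabla C(\theta^{(k)}),\widehat\nabla_k/\|\widehat\nabla_k\|\rangle\ge\sqrt\epsilon/2$, and (a) gives
$$
C(\theta^{(k+1)})\le C(\theta^{(k)})-\frac{\eta\sqrt\epsilon}2+\frac{L_C\eta^2}2=C(\theta^{(k)})-\frac\epsilon{8L_C}.
$$
Taking $K$ such steps would lower $C$ by more than $\Delta$, so the algorithm stops at some $k\le K-1$. It uses at most $\lceil K/Q\rceil BQ^2+KBQ\le BQ(Q+2K)$ trajectories.

For (c), Lemma 2 shows that $\nabla p_\theta=0$ wherever $p_\theta=0$. So $\nabla W=0$ when $W(\theta)=0$, and $\nabla W=W(\theta)\sum_s\nabla\log p_\theta(w_s)$ otherwise. By Lemma 3, the on-policy estimator is therefore unbiased.

Under $p_\theta$, the scores are martingale differences, each with second moment at most $46\kappa^2$ by Lemma 2. The estimator thus has second moment at most $46M_L^2\kappa^2S\le M_LL_C$. The proof of Lemma 4, applied to single batches, bounds all $K$ errors by $\sqrt\epsilon/4$ with probability at least $1-\nu$. By (a),
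$$
C(\theta^{(k+1)})\le C(\theta^{(k)})-\frac{\|\nabla C(\theta^{(k)})\|^2-\|\widehat\nabla_k-\nabla C(\theta^{(k)})\|^2}{2L_C}.
$$
Summing over $k<K$ completes the proof. ∎

### C.2 Proof of Proposition 3

**Lemma 5.** *The density $\rho_\sigma$ is $C^2$. If $\|\omega'-\omega\|\le r$, then*
$$
\|\nabla^j\rho_\sigma(\omega')\|\le e^2(3/r)^j\rho_{\sigma+2r}(\omega),\qquad j=0,1,2 .
$$

*Proof.* The function $t\mapsto[t]_+^3$ is $C^2$. The left side vanishes unless $\|\omega'\|<\sigma$, so assume this. Put $y=\sigma^2-\|\omega'\|^2$ and $Y=(\sigma+2r)^2-\|\omega\|^2$. Then
$$
Y\ge(\sigma+2r)^2-(\|\omega'\|+r)^2\ge y+2\sigma r .
$$
In particular, $y^3\le Y^3$. The gradient of $y^3$ in $\omega'$ is $-6y^2\omega'$, of norm at most $6\sigma Y^2\le3Y^3/r$. Its Hessian is $24y\,\omega'\omega'^\top-6y^2I$, of norm at most $24\sigma^2Y\le6Y^3/r^2$. The two normalizing constants differ by the factor $(1+2/(n+6))^{n+6}\le e^2$. ∎

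*Proof of Proposition 3.* By (4) and Assumption 1, $p_\theta(w)$ is $C^2$ in $\theta$. Fix $x,\bar u,w,\theta$, and let $\|\theta'-\theta\|\le1/\kappa$. By (5), $1/\kappa\le r/((n+3)M_1)$. All derivatives below are in $\theta'$.

The map $G_{\theta'}$ equals $\operatorname{diag}(I,-I)\nabla_z\mathcal L$ plus terms that do not involve $\theta'$. So Assumption 1 gives, for $j=1,2$,
$$
\|\partial_v^jF_{\theta'}(w)\|\le M_j,\qquad\|\partial_v^j\nabla_zG_{\theta'}\|\le\frac{M_j}{2D}.
$$

*The noise factor.* We have
$$
\|F_{\theta'}(w)-\tilde F_\theta(w)\|\le\frac r{n+3}+\mu D\le r .
$$
Let $f(\theta')=\rho_\sigma(F_{\theta'}(w))$ and $\bar f=e^2\rho_{\sigma+2r}(\tilde F_\theta(w))$. Lemma 5 and the chain rule give
$$
|f|\le\bar f,\qquad|\partial_vf|\le\frac{3M_1}r\,\bar f,\qquad|\partial_v^2f|\le\Big(\frac{9M_1^2}{r^2}+\frac{3M_2}r\Big)\bar f. \tag{6}
$$

*The determinant.* Let $X(\theta')=A_{\theta'}(w)\tilde A_\theta(w)^{-1}$. Lemma 1 gives $\|X(\theta)\|\le1$ and, for $j=1,2$,
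$$
\|\partial_v^jX\|=\big\|(\partial_v^j\nabla_zG_{\theta'})\,\Pi'\tilde A_\theta^{-1}\big\|\le\frac{M_j}{2D\mu}=\frac{M_j}r .
$$
In particular, $\|X(\theta')\|\le1+1/n$.

Differentiate $\det X$ column by column. The first derivative has $n$ terms. The second has $n(n-1)$ terms with two columns differentiated once, and $n$ terms with one column differentiated twice. Hadamard's inequality bounds each term by the product of its column norms. Since $(1+1/n)^n\le e$,
$$
|\det X|\le e,\qquad|\partial_v\det X|\le e\,\frac{nM_1}r,\qquad|\partial_v^2\det X|\le e\Big(\frac{n^2M_1^2}{r^2}+\frac{nM_2}r\Big). \tag{7}
$$

*The product.* We have $p_{\theta'}=f\cdot\det X\cdot\det\tilde A_\theta$ and $e\bar f\det\tilde A_\theta=e^3\tilde p_\theta$. The product rule with (6) and (7) gives
$$
p_{\theta'}\le e^3\tilde p_\theta,\qquad|\partial_vp_{\theta'}|\le e^3\frac{(n+3)M_1}r\,\tilde p_\theta\le e^3\kappa\,\tilde p_\theta,\qquad|\partial_v^2p_{\theta'}|\le e^3\kappa^2\tilde p_\theta .
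$$
Taking the supremum over unit $v$ proves the claim. ∎

### C.3 Proof of Proposition 4

**(a)** For $\|\theta'-\theta\|\le1/\kappa$, the bound on the score gives $p_{\theta'}\le e\,p_\theta$. Now use $\nabla p=p\nabla\log p$ and $\nabla^2p=p\,(\nabla\log p\,\nabla\log p^\top+\nabla^2\log p)$.

**(b)** Let $w$ be the executed action. Repeat the proof of Proposition 3 with $F_\theta(w)=\tilde F_\theta(w)=w-u_i^\star(x;\theta)$ and $A_\theta=\tilde A_\theta=I$. Bound (6) is unchanged, and (7) holds because $X=I$.

**(c)** Let $\psi(t)=\sigma\log(1+e^{t/\sigma})$. It satisfies $0\le\psi(t)-[t]_+\le\sigma$, $0\le\psi'\le1$ and $0\le\psi''\le1/(4\sigma)$. Draw $u^0\in\mathcal U$ with probability $p_\theta(u)\propto e^{-\Psi(u)}$, where
$$
\Psi(u)=\frac l\delta\Big(J(u)-J(u_c)+\Lambda\sum_j\psi(g_j(u))\Big).
$$
The mean of $\Psi$ equals the entropy of $p_\theta$ minus $\log\sum_{\mathcal U}e^{-\Psi}$, so it is at most $l+\min_{\mathcal U}\Psi$. Since $q\Lambda\sigma\le\delta$, it follows that $\mathbb E\,P(u^0)\le\min_{\mathcal U}P+2\delta$. Proposition 1(a), whose proof holds for every start, gives the claim about the returned plan.

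Assumption 1 at $\lambda=0$ bounds both $\|\partial_v^j\nabla_uJ\|$ and $\|\partial_v^jg\|$ by $M_j$. Using $D_U+q\Lambda\le\delta/(2\sigma)$ and $q\Lambda\le\delta/(4\sigma)$, we obtain
$$
|\partial_v\Psi|\le\frac{lM_1}{2\sigma},\qquad|\partial_v^2\Psi|\le\frac{lM_2}{2\sigma}+\frac{lM_1^2}{16\sigma^2}.
$$
The derivatives of the softmax are
$$
\partial_v\log p_\theta=\mathbb E\,\partial_v\Psi-\partial_v\Psi,\qquad\partial_v^2\log p_\theta=\mathbb E\,\partial_v^2\Psi-\partial_v^2\Psi-\operatorname{Var}(\partial_v\Psi).
$$
Since $l\ge\log2$, part (a) applies with $k_1=lM_1/\sigma$ and $k_2=lM_2/\sigma+l^2M_1^2/\sigma^2$. Counting $u^0$ as one extra draw per planning instant completes the proof. ∎
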